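# Bipartite Matching with Linear Edge Weights: Nearly Tight Real-RAM Bounds for Online Bid Insertion

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each of $n$ fixed items has a real quality, and that each bid offers an affine function of quality on every item. Domaniç, Lam, and Plaxton maintain a maximum weight matching of bids to items in $O(\sqrt n\log^2 n)$ time per inserted bid. We reduce this bound to $O(\sqrt n\,(\log\log n)^2)$, deterministically and in the worst case, on a real RAM.

We also prove that the factor $\sqrt n$ is necessary. On a real RAM without a floor function, any deterministic data structure that reports whether each new bid enters the matching needs $\Omega(\sqrt n)$ amortized time per insertion, regardless of preprocessing. This bound is unconditional.

When the number of bids present is polynomial in $n$, our data structure also deletes a bid, or returns the VCG price of an item, within the time bound for insertion.

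## 1 Introduction

The assignment problem asks for a maximum weight matching (MWM) of a weighted bipartite graph. The Hungarian method [9] solves it in polynomial time, and much faster algorithms exist when the weights are structured. We study complete bipartite graphs with *linear edge weights*. Each left vertex, or *bid*, has an intercept and a slope. Each of the $n$ right vertices, or *items*, has a quality. The weight of an edge is the bid's affine function evaluated at the item's quality.

Domaniç and Plaxton [6] compute an MWM for $m\ge n$ bids in $O(m\log m)$ time when the qualities form an arithmetic sequence. Domaniç, Lam, and Plaxton [5] allow arbitrary qualities and let the bids arrive online. Their main theorem [5, Theorem 2] gives a data structure that is initialized in $O(n\log^2 n)$ time, inserts a bid in $O(\sqrt n\log^2 n)$ time, and lists the matching in $O(n)$ time. Each insertion identifies the bid that is left out. We know of no published improvement of the insertion bound.

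In this paper, we determine the deterministic real-RAM cost of such an insertion to within a factor of $O((\log\log n)^2)$. Our data structure is initialized in $O(n\log n)$ time, inserts a bid in $O(\sqrt n(\log\log n)^2)$ worst-case time, and lists the matching in $O(n)$ time (Theorem 2). If $n^{O(1)}$ bids are present at any time, it also supports bid deletion at the cost of an insertion.

Conversely, $\Omega(\sqrt n)$ amortized time is needed even if there are no deletions and each insertion reports only whether the new bid is accepted (Theorem 4). The lower bound concerns exact real inputs and online answers. It does not apply to the offline problem, to a structure that may postpone its decisions until the matching is listed, or to bounded integers on a word RAM.

A graph with linear edge weights encodes a unit-demand auction, and the structure of [5] can also list the VCG prices in $O(n)$ time. We retain that guarantee for sequences of insertions. With polynomially many bids present, we can also quote any single price while bids are submitted and withdrawn (Theorem 3).

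Several ingredients come from earlier work.

- From [5] we take the reduction to single exchanges, the tabulation of blocks of $\Theta(\sqrt n)$ bids over a range of shifts, and the monotonicity of the best bid of a block. Angrick et al. [2] use related shift tables for static partial transport on the line.
- Our thresholds play the role of the bridges of Overmars and van Leeuwen [12], and we obtain worst-case bounds by global rebuilding [11].
- Splitting a convolution into two dimensions and reusing the inner transforms are established techniques [1, 13].
- The lower bound adapts the transcendence degree method for computations with preconditioning [4, Chapter 5]. The closest result we know is the $\Omega(\sqrt n)$ bound of Frandsen, Hansen, and Miltersen [7] for dynamic convolution.

**Organization.** Sect. 2 fixes the notation and the model. Sect. 3 reduces insertion and deletion to finding a bid of extreme score. Sect. 4 gives a basic search procedure, on which Sect. 5 builds the fast data structure. Sect. 6 treats the VCG prices, and Sect. 7 proves the lower bound.

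## 2 Preliminaries

The items are numbered $1,\dots,n$ so that their qualities satisfy $q_1\le\dots\le q_n$. We put $q_j=q_1$ for $j<1$ and $q_j=q_n$ for $j>n$. A bid $u$ consists of a real slope $b_u$, a real intercept $a_u$, and a distinct integer identifier. Bids are compared lexicographically in that order. The weight of bid $u$ on item $j$ is $w(u,j)=a_u+b_uq_j$.

For a set $S=\{u_1<\dots<u_n\}$, the *ordered matching* assigns item $j$ to $u_j$. We denote its weight by $W(S)$. By the rearrangement inequality [8, Theorem 368], no perfect matching of $S$ to the items is heavier. An $n$-element subset $S$ of a set $U$ of bids is *optimal for* $U$ if it maximizes $W$, and $W^*(U)$ denotes the maximum.

If $U$ includes at least $n$ *dummy* bids with slope and intercept zero, then dropping the dummy pairs from an optimal ordered matching gives an MWM of the other bids. It therefore suffices to maintain an optimal set.

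Our model is the *real RAM*. It has integer registers for addresses, control, and discrete output. It also has real registers, on which it performs the four arithmetic operations, square roots, and comparisons at unit cost. It may convert integers to reals and use real constants from a fixed countable set. Real data affect integer registers and control only through comparisons; in particular, there is no floor function on reals. Roots of unity of order a power of two are obtained by square roots, so the fast Fourier transform (FFT) is available.

## 3 Dynamic Framework

We begin with a standard exchange property, whose first part is [5, Lemma 2].

**Lemma 1.** Let $S$ be optimal for $U$.

(a) If $u\notin U$, then every set optimal for $S+u$ is optimal for $U+u$.

(b) If $u\in S$ and $|U|>n$, then $S-u+z$ is optimal for $U-u$ for some $z\in U\setminus S$.

*Proof.* Let $M$ be the ordered matching of $S$, and let $M'$ be an optimal ordered matching for the new bid set. Both cover every item, so their symmetric difference consists of cycles and of paths with both ends at bids.

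Exchanging $M$ and $M'$ on a component that avoids $u$ keeps each feasible for its own bid set. By optimality, they have equal weight on that component. We may thus assume that they differ only on the component containing $u$, if there is one. That component is a path ending at $u$, and both claims follow. □

Fix a finite set $S$ of bids, of any size. Let $\kappa(\beta)$ be the number of bids in $S$ with slope less than $\beta$. For an integer *shift* $s$, define

$$I(x,y;s)=\int_x^y q_{\kappa(\beta)+s}\,d\beta,\qquad \sigma_s(u)=a_u+I(0,b_u;s).$$

We call $\sigma_s(u)$ the *score* of $u$, and we write

$$D(u,v;s)=\sigma_s(v)-\sigma_s(u)=a_v-a_u+I(b_u,b_v;s).$$

For $u<v$, the quantity $D(u,v;s)$ is nondecreasing in $s$.

**Lemma 2.** (a) If $|S|=n+1$ and $u,v\in S$, then $W(S-u)-W(S-v)=D(u,v;0)$.

(b) If $|S|=n-1$ and $u,v\notin S$, then $W(S+v)-W(S+u)=D(u,v;1)$.

*Proof.* For (a), first let $u$ and $v$ be the bids of ranks $t$ and $t+1$ in $S$. The two ordered matchings differ only on item $t$, so the left side is $a_v-a_u+(b_v-b_u)q_t$. This equals $D(u,v;0)$ because $\kappa=t$ on $(b_u,b_v)$. The general case follows by telescoping.

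For (b), assume $u<v$ and apply (a) to $S+u+v$. On $(b_u,b_v)$, the counting function of this set is $\kappa+1$. □

A *score structure* stores a set of $n^{O(1)}$ bids. A subset $S$ of them is *marked*, where $n-1\le|S|\le n+1$, and all scores refer to $S$. A *change* adds or removes an unmarked bid, or marks or unmarks a stored bid. There are three queries:

- $\mathit{low}$ returns the marked bid minimizing $\sigma_0$, with ties going to the largest bid.
- $\mathit{high}$ returns the unmarked bid maximizing $\sigma_1$, with ties going to the smallest bid.
- $\mathit{diff}$ returns $D(u,v;s)$ for stored bids $u,v$ and $s\in\{0,1\}$.

**Lemma 3.** An optimal set can be maintained under bid insertion and deletion with $O(1)$ changes and queries per operation, as long as at least $n$ bids remain. If there are no deletions, at most $n+1$ bids need to be stored.

*Proof.* Keep the optimal set marked. To insert $u$, add it, mark it, and unmark the bid returned by $\mathit{low}$. To delete a marked bid, unmark it, remove it, and mark the bid returned by $\mathit{high}$. Both procedures are correct by Lemmas 1 and 2. An unmarked bid is simply removed. Without deletions, a bid that has been left out is never needed again and can be discarded. □

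The tie rule for $\mathit{low}$ makes this insertion agree exactly with the operation $\mathit{insert}$ of [5].

## 4 A Basic Threshold Search

A *run* is a set $X$ of consecutive stored bids. Its *offset* $\rho(X)$ is the number of marked bids before it, and its *position* at shift $s$ is $\rho(X)+s$. For $u<v$ in $X$ and $b_u<\beta<b_v$, the value $\kappa(\beta)$ is $\rho(X)$ plus the number of marked bids in $X$ with slope less than $\beta$. Hence score differences within a run depend only on its contents and its position.

We treat two *kinds* of search in parallel. For the low kind, the *candidates* are the marked bids, and $\mathit{best}(X,s)$ is the candidate in $X$ minimizing $\sigma_s$. For the high kind, the candidates are the unmarked bids, and $\mathit{best}(X,s)$ maximizes $\sigma_s$. Ties are broken as in Sect. 3.

Fix a kind. Let $X$ consist of a run $L$ followed by a run $R$, each containing a candidate, and define

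$$g(s)=D(\mathit{best}(L,s),\mathit{best}(R,s);s).$$

For the low kind, $\mathit{best}(X,s)$ lies in $R$ exactly when $g(s)\le0$. For the high kind, it lies in $L$ exactly when $g(s)\le0$.

**Lemma 4.** Let $s'\le s$. For the low kind, let $u=\mathit{best}(L,s')$ and $v=\mathit{best}(R,s)$. For the high kind, let $u=\mathit{best}(L,s)$ and $v=\mathit{best}(R,s')$. Then

$$g(s')\le D(u,v;s')\le D(u,v;s)\le g(s).$$

*Proof.* The middle inequality holds because $u<v$.

Consider the low kind. At shift $s'$, bid $u$ attains the minimum over $L$, and the score of $v$ is at least the minimum over $R$. This gives the first inequality. At shift $s$, bid $v$ attains the minimum over $R$, and the score of $u$ is at least the minimum over $L$. This gives the last.

For the high kind, $v$ attains the maximum over $R$ at $s'$, while the score of $u$ is at most the maximum over $L$. At $s$, bid $u$ attains the maximum over $L$, while the score of $v$ is at most the maximum over $R$. □

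Thus $g$ is nondecreasing, and a single *threshold* separates the shifts with $g(s)\le0$ from the others.

We keep the bids in order at the leaves of a binary tree and identify each node with its run. A node stores its numbers of marked and unmarked bids. For each kind in which both children have candidates, it also stores the threshold *as a position*. Changes outside the node do not alter that position.

One descent then finds $\mathit{best}(X,s)$, together with the number of marked bids before it. All thresholds of one kind have the same orientation, so $\mathit{best}(X,s)$ is monotone in $s$.

Lemma 4 lets us locate a threshold exactly while evaluating most integrals only roughly. For $x\le y$ and an integer $\delta\ge1$, a *$\delta$-estimate* of $I(x,y;s)$ is any number in

$$[\,I(x,y;s-\delta+1),\ I(x,y;s)\,].$$

The exact value is a $\delta$-estimate for every $\delta$, and $\delta$-estimates can be added over adjacent intervals.

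**Algorithm 1.** Finding the threshold within a range $[s_0,s_1]$ of shifts.

```
1: lo ← s0 − 1;  hi ← s1 + 1
2: while hi − lo ≥ 2 do
3:     d ← hi − lo;  choose an integer δ with 1 ≤ δ ≤ ⌈d/4⌉
4:     s ← lo + ⌈d/2⌉;  s′ ← s − δ + 1
5:     find the bids u and v of Lemma 4
6:     E ← a_v − a_u + (a δ-estimate of I(b_u, b_v; s))
7:     if E ≤ 0 then lo ← s′ else hi ← s
8: end while
9: return lo
```

Call an iteration *coarse* if it uses $\delta=\lceil d/4\rceil$.

**Lemma 5.** Algorithm 1 returns $\theta$ such that, for $s_0\le s\le s_1$, we have $g(s)\le0$ if and only if $s\le\theta$. Each iteration multiplies $d$ by at most $3/4$. For any $\Delta\ge1$, the sum of $1/\delta$ over the coarse iterations with $d>\Delta$ is $O(1/\Delta)$.

*Proof.* We have $lo+d/4<s'\le s<hi$. Lemma 4 gives $g(s')\le E\le g(s)$. The algorithm therefore preserves the conditions $g\le0$ on $[s_0,lo]$ and $g>0$ on $[hi,s_1]$. The next value of $d$ is either less than $3d/4$ or equal to $\lceil d/2\rceil\le2d/3$. The last claim follows by summing a geometric series. □

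## 5 A Transform-Based Data Structure

In this section we prove the following theorem. Throughout, $T$ denotes $\sqrt n(\log\log n)^2$.

**Theorem 1.** There is a deterministic score structure that is initialized from $n$ marked bids in $O(n\log n)$ time, performs each change or query in $O(T)$ worst-case time, and lists the marked bids in order in $O(n)$ time. It uses space linear in the number of stored bids.

We first outline the approach. The structure of [5] spends $O(\ell\log^2\ell)$ time to tabulate a block of $\ell=\Theta(\sqrt n)$ bids. We divide each block into $\Theta(\log n)$ cells and retain a Fourier transform for each cell. A change affects only $O(1)$ of these transforms. In the transform domain, tabulating a block separates into independent problems of size $O(\log n)$, so each factor $\log n$ becomes $\log\log n$.

Inverting all the resulting transforms would forfeit this gain. We therefore leave the block tables encoded. Reading one entry then costs about $\sqrt n/\log n$, so we cannot inspect every block after every change. Thresholds tell us which blocks to inspect, and Algorithm 1 maintains them with few exact readings.

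Fix powers of two $\ell=\Theta(\sqrt n)$ and $r=\Theta(\log n)$, and let $c=\ell/r$. Thus $\ell\log^2r=\Theta(T)$. We assume that $n$ exceeds a suitable constant, so that $r\ge4$ and $c\ge\log^3n$. Smaller instances are handled by brute force.

### 5.1 Cells

The stored bids are partitioned into runs called *cells*, each with between $c$ and $3c$ marked bids. Adjacent cells are separated by a *fence*. This is a cut in the bid order placed immediately before a specified bid, which need not remain stored. The slope of the fence is the slope of that bid.

The left and right *anchors* of a cell are the slopes of its two fences. For the first and last cells, both anchors equal the slope of the only fence.

Consider a cell $C$ with two fences and $h$ marked bids. Let $x_0\le\dots\le x_{h+1}$ list its left anchor, the slopes of its marked bids, and its right anchor. Define

$$\gamma_C[t]=x_{t+1}-x_t\quad(0\le t\le h),\qquad J_C(p)=\sum_{t=0}^h\gamma_C[t]\,q_{p+t}.$$

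For the first and last cells, put $\gamma_C=0$ and $J_C=0$. In all cases, $J_C(\rho(C)+s)$ is the integral $I$ between the anchors of $C$ at shift $s$.

More generally, let $X$ be a union of consecutive cells, and let $o_C$ be the number of marked bids of $X$ before the cell $C$. We put

$$J_X(p)=\sum_{C\subseteq X}J_C(p+o_C).$$

This function depends only on the contents and fences of $X$. Its value at $\rho(X)+s$ is the integral between the outer anchors of $X$.

Let $N=16c$, and let $\omega$ be a primitive $N$th root of unity. For a vector $y$ indexed modulo $N$, write $\hat y[f]=\sum_t y[t]\omega^{tf}$. Each cell stores

- a sorted array of its marked bids;
- the transform $\hat\gamma_C$, where $\gamma_C$ is padded with zeros to length $N$;
- an AVL tree with all its bids at the leaves.

Consecutive cells form *blocks*, each with between $\ell$ and $6\ell$ marked bids, and hence $\Theta(r)$ cells. A balanced binary tree joins the cell trees of a block. All nodes within a block are called *lower nodes*. Their thresholds are kept correct for every position.

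**Lemma 6.** Let $x\le y$ be the slopes of two stored bids or fences, whose places in the cell arrays are known. Suppose that the stretch between them meets $k$ cells and contains $h$ marked bids. Then a $\delta$-estimate of $I(x,y;s)$ can be computed in $O(k+h/\delta)$ time.

*Proof.* Split the integral at the fences. Within one cell it has the form

$$\sum_{t=0}^{h'}(y_{t+1}-y_t)\,q_{p+t},$$

where $y_0\le\dots\le y_{h'+1}$ and the inner values $y_t$ are consecutive slopes from the array. Replace $q_{p+t}$ by $q_{p+\delta\lfloor t/\delta\rfloor}$. Each index decreases by at most $\delta-1$, so the result is a $\delta$-estimate. The new sum telescopes into $\lfloor h'/\delta\rfloor+1$ terms. □

**Lemma 7.** Suppose that a lower node has height $e$, meets $k$ cells, and contains $h$ marked bids. Given the thresholds of its descendants, its own thresholds can be computed in $O(h+(k+e)\log n)$ time.

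*Proof.* At position $p$, comparisons within the node involve only $q_p,\dots,q_{p+n+1}$. They are therefore constant for $p\le-n$ and for $p\ge n$. It suffices to search the positions in $[-n,n]$, recording an infinite threshold if the test $g\le0$ has the same outcome throughout.

Run Algorithm 1 with coarse iterations only. An iteration takes $O(e+k+h/\delta)$ time, using two descents and Lemma 6. Now apply Lemma 5. □

**Lemma 8.** The cells can be updated after a change in $O(\ell)$ time, without altering any cell outside the affected block.

*Proof.* Apply the change to the appropriate cell. If it now has fewer than $c$ marked bids, join it with a neighbor in its block. If the resulting cell has more than $3c$ marked bids, split it at its median marked bid. This restores the size bounds.

These $O(1)$ AVL operations alter the subtrees of $O(\log n)$ nodes. Recompute the $O(1)$ affected arrays and transforms in $O(c\log c)$ time. Then recompute the altered nodes from the bottom up. By Lemma 7, each takes $O(c+\log^2n)=O(c)$ time. The total is $O(c\log n)=O(\ell)$. □

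### 5.2 Block Data Structure

A *code* of a function $F$ on an integer interval $\mathcal I$ is the transform $\hat y$ of any vector $y$ with $y[p\bmod N]=F(p)$ for all $p\in\mathcal I$. Each of the following takes $O(c)$ time.

- Adding two codes gives a code of the sum on the intersection of their intervals.
- Multiplying $\hat y[f]$ by $\omega^{-df}$ for every $f$ gives a code of $p\mapsto F(p+d)$ on $\mathcal I-d$.
- One value is recovered as $F(p)=N^{-1}\sum_f\hat y[f]\omega^{-pf}$.

An inverse FFT recovers all values in $O(c\log c)$ time.

For an integer $e$, define the vector $z_e$ by

$$z_e[t\bmod N]=q_t\qquad\text{for }(e-3)c\le t<(e+13)c.$$

At initialization we compute $\hat z_e$ for all $|e|\le2n/c$, which covers every index used below. This takes $O(n\log n)$ time and $O(n)$ space. Let $\mathcal I_j$ denote the integer interval $[(j-3)c,(j+4)c)$.

The next lemma is a form of the divide-and-conquer computation in [5, Lemma 11]. We apply it only to instances of logarithmic size.

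**Lemma 9.** Let $R\ge2$, and let $x_0,\dots,x_R$ and $y_0,\dots,y_{2R}$ be complex numbers. Suppose that we are given a sequence of $O(R)$ pairs $(e,j)\in\{0,\dots,R\}^2$ that is monotone in each coordinate. Then all the sums $\sum_{t<e}x_ty_{t+j}$ can be computed in $O(R\log^2R)$ time.

*Proof.* The binary expansion of $e$ splits $[0,e)$ into intervals $[a,a+h)$, where $h$ is a power of two and $2h$ divides $a$. Such an interval is used exactly when $a+h\le e<a+2h$.

Fix $h$. The pairs using one interval are consecutive in the sequence, and different intervals are used by disjoint sets of pairs. Let $d_a$ be the difference between the largest and smallest $j$ among the pairs using $[a,a+h)$. By monotonicity, $\sum_a d_a\le R$.

One convolution of length $O(h+d_a)$ gives the contribution of that interval to all these pairs. There are $O(R/h)$ intervals, so the time for this $h$ is $O(R\log R)$. There are $O(\log R)$ values of $h$. □

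Let $B$ be a block with cells $C_1,\dots,C_k$. For $1\le i\le k+1$, let $o_i$ be the number of marked bids in $C_1,\dots,C_{i-1}$, and put

$$P_i(p)=\sum_{i'<i}J_{C_{i'}}(p+o_{i'}).$$

In particular, $P_{k+1}=J_B$.

The *range* of $B$ consists of the positions within $2\ell$ of the offset that $B$ has when it is built. For every $p$ in its range, the block stores codes on $\mathcal I_{\lfloor p/c\rfloor}$ of the following functions:

- $J_B$;
- for each kind that has a candidate in $B$, the function $P_i$ such that $C_i$ contains the best candidate of $B$ at position $p$.

A code required by several positions is stored once.

**Lemma 10.** A block can be built from its cells in $O(\ell\log^2r)$ time. It occupies $O(\ell)$ space beyond that of its cells.

*Proof.* First build the tree above the cells. By Lemma 7, a node covering $k'$ cells costs $O(k'c)$, so the tree costs $O(\ell\log r)$.

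For each kind and each $p$ in the range, descend this tree to find the index $i(p)$ of the cell containing the best candidate. This also costs $O(\ell\log r)$. The pairs $(i(p),\lfloor p/c\rfloor)$ are monotone in both coordinates, so only $O(r)$ of them are distinct. The same holds for the pairs $(k+1,\lfloor p/c\rfloor)$. Thus $O(r)$ codes are required, which proves the space bound.

Put $e_i=\lfloor o_i/c\rfloor$. These integers are $O(r)$, and they strictly increase because every cell has at least $c$ marked bids. For $p\in\mathcal I_j$ and $0\le t\le3c$, we have

$$(j+e_i-3)c\le p+o_i+t<(j+e_i+8)c.$$

Hence, for $p\in\mathcal I_j$,

$$J_{C_i}(p+o_i)=\sum_t\gamma_{C_i}[t]\;z_{j+e_i}[(p+o_i+t)\bmod N].$$

As a function of $p$ modulo $N$, the right side has transform $G_i[f]\,\hat z_{j+e_i}[f]$, where $G_i[f]=\omega^{-o_if}\hat\gamma_{C_i}[-f]$. All the vectors $G_i$ are obtained from the stored transforms in $O(\ell)$ time. A code of $P_i$ on $\mathcal I_j$ is therefore

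$$f\longmapsto\sum_{i'<i}G_{i'}[f]\;\hat z_{j+e_{i'}}[f].\tag{1}$$

Fix $f$. Set $x_{e_i}=G_i[f]$ for $i\le k$, and set all other $x_t$ to zero. Then (1) equals $\sum_{t<e_i}x_t\,\hat z_{t+j}[f]$. After translating the indices $j$, Lemma 9 applies with $R=O(r)$ to each of the at most three sequences of pairs. Over all $N$ values of $f$, the time is $O(Nr\log^2r)=O(\ell\log^2r)$. □

### 5.3 Groups and the Upper Tree

We partition the blocks into *groups* of $r$ consecutive blocks, the last of which may be smaller. We join the blocks of each group by a balanced binary tree, and we join the groups by another. The internal nodes of these trees are the *upper nodes*. There are $O(\ell)$ of them, and the entire tree has height $O(\log n)$.

Two procedures renew the structure. A *major renewal* rebuilds the blocks, and at most $\ell$ changes may occur before the next one. A *minor renewal* rebuilds everything above the blocks, and at most $c$ changes may occur before the next one.

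Let $\tau$ be the number of changes since the last minor renewal. A shift $s$ is *live* if $|s|\le c+1-\tau$. Shifts $0$ and $1$ are always live. A change alters any offset by at most one, so the position of a block at a live shift always lies in its range.

To *build* a group, take from each of its blocks $B$ the code of $J_B$ on $\mathcal I_{\lfloor\rho(B)/c\rfloor}$. This interval includes all positions within $3c$ of $\rho(B)$. Translate the codes so that their argument is the position of the group, store all their prefix sums, and decode the total. This takes $O(rc+c\log c)=O(\ell)$ time. As long as the group is unchanged, its codes cover all live shifts until the next minor renewal.

The root $X$ of each group, and every node $X$ above these roots, stores an explicit *table* of $J_X$ indexed by position. The table of a group is its decoded total. Any other table is obtained for all live shifts in $O(c)$ time by adding the tables of the two children.

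We maintain the following invariant:

> Every table, and every threshold of an upper node, is correct at all live shifts.

**Lemma 11.** Suppose that the blocks, groups, and tables are up to date. Let $s$ be live, and let $u<v$ be stored bids.

(a) $D(u,v;s)$ can be computed in $O(\ell)$ time.

(b) If each of $u$ and $v$ is a best candidate of its own block at shift $s$, then $O(c)$ time suffices.

(c) A $\delta$-estimate of $I(b_u,b_v;s)$ can be computed in $O(r^2+r^2c/\delta)$ time.

*Proof.* Locating a bid, along with the offsets of its ancestors and their children, takes $O(\log n)$ time. Let $\lambda$ be the anchor of the first cell. For (a) and (b), it suffices to compute $I(\lambda,b_u;s)$ and $I(\lambda,b_v;s)$. The first integral has four parts, and the second is treated in the same way.

1. The groups before that of $u$ contribute $O(\log n)$ table entries.
2. The earlier blocks in its group contribute one value of a prefix code, at cost $O(c)$.
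3. The earlier cells in its block contribute a value of some $P_i$. Direct summation costs $O(\ell)$. In case (b), the block stores a suitable code, so the cost is $O(c)$.
4. The signed integral from the left anchor of its cell to $b_u$ is summed directly in $O(c)$ time.

For (c), use exact table entries for the groups strictly between those of $u$ and $v$. The rest of the integral lies in at most two groups, which have $O(r^2)$ cells and $O(r^2c)$ marked bids. Apply Lemma 6 to that part. □

**Lemma 12.** Suppose that the blocks, groups, and tables are up to date, and that the thresholds below an upper node are correct at all live shifts. Then the thresholds of that node can be computed for all live shifts in $O(c\log r)$ time.

*Proof.* Run Algorithm 1 on the live shifts. Use coarse iterations while $d>r^2$. By Lemmas 5 and 11(c), their total cost, including the descents, is $O(r^2\log n+c)=O(c)$.

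In the remaining $O(\log r)$ iterations, take $\delta=1$, so that $s'=s$. The bids $u$ and $v$ are then the best candidates of the two children at shift $s$. Each child is a union of blocks, so each of these bids is also best in its own block. By Lemma 11(b), such an iteration costs $O(c)$. □

### 5.4 Operations and Time Complexity

**Changes.** A change is processed in five steps.

1. Update the cells, in $O(\ell)$ time by Lemma 8.
2. Rebuild the affected block, in $O(T)$ time by Lemma 10, and update the counts of its ancestors.
3. Rebuild its group, in $O(\ell)$ time.
4. Recompute the tables on the path to the root, in $O(c\log n)=O(\ell)$ time.
5. Recompute the upper thresholds on that path from the bottom up, in $O(c\log r\log n)=O(\ell\log r)$ time by Lemma 12.

Every upper node or group off this path has unchanged contents. Its offset moves by at most one, while the bound on live shifts decreases by one. Its live positions are therefore among its previous live positions, and the invariant is preserved.

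**Queries.** The queries $\mathit{low}$ and $\mathit{high}$ are descents from the root, and $\mathit{diff}$ is answered by Lemma 11(a). Concatenating the cell arrays lists the marked bids in $O(n)$ time.

**Renewals.** A minor renewal sets $\tau=0$ and recomputes the groups, tables, and upper thresholds. The $O(\ell/r)=O(c)$ groups cost $O(\ell)$ each. The $O(\ell)$ upper nodes cost $O(c\log r)$ each. The total is $O(cT)$.

A major renewal scans the cells and closes a block as soon as it has at least $2\ell$ marked bids. Leftover cells join the last block. Each block then has between $2\ell$ and $5\ell$ marked bids, so it has between $\ell$ and $6\ell$ throughout the next $\ell$ changes. We build all blocks and perform a minor renewal. The total is $O(\ell T)$.

These bounds give amortized time $O(T)$. The following form of global rebuilding [11] makes the bound worst-case.

**Lemma 13.** Let $P$ be a multiple of four. Suppose that a structure can be renewed in $O(PT)$ time, after which it can process $P$ changes in $O(T)$ time each. Then two copies can process changes in $O(T)$ worst-case time each, with one copy always up to date.

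*Proof.* Divide the changes into periods of length $P/2$. In each period, one copy applies changes immediately and answers queries. The other spreads a renewal over the first half of the period. In the second half it catches up, applying two queued changes for each new one. The copies then exchange roles. Each processes at most $P$ changes between renewals. □

*Proof of Theorem 1.* Apply Lemma 13 to minor renewals, with $P=c$. The resulting pair of copies handles $\ell$ changes in $O(T)$ worst-case time each. The pair can itself be renewed in $O(\ell T)$ time: let the lagging copy catch up, and perform a major renewal on both. A second application of Lemma 13, with $P=\ell$, gives the claimed bound for any number of changes.

To initialize, sort the items and bids, and compute the vectors $\hat z_e$. Form cells of between $c$ and $2c$ bids, with perfectly balanced trees. Their transforms cost $O(n\log n)$ in total. Over all nodes of these trees, the numbers of marked bids sum to $O(n\log n)$ and the heights sum to $O(n)$. By Lemma 7, the thresholds cost $O(n\log n)$. We finish with a major renewal, which costs $O(\ell T)=O(n\log n)$.

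The cells use space linear in the number of stored bids. The item transforms, blocks, groups, and tables use $O(n)$ space. □

Theorem 1 and Lemma 3 give our main result.

**Theorem 2.** On a real RAM, an optimal ordered matching for $n$ fixed items can be maintained deterministically with the following costs:

- $O(n\log n)$ time to initialize from $n$ bids;
- $O(\sqrt n(\log\log n)^2)$ worst-case time to insert a bid and report the bid left out;
- $O(n)$ time to list the matching.

Without deletions, the number of insertions is unrestricted and the space is $O(n)$. If between $n$ and $n^{O(1)}$ bids are present at all times, then deletions are also supported within the insertion bound, using space linear in the number of bids present.

## 6 Computation of the VCG Prices

We start the auction with $n+1$ dummy bids, which are never deleted. Let $U$ be the set of all bids present, including any losing bids that the score structure has discarded. Let $S=\{u_1<\dots<u_n\}$ be the maintained optimal set. The VCG price of item $j$ is

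$$p_j=w(u_j,j)+W^*(U-u_j)-W^*(U).\tag{2}$$

This is zero when $u_j$ is a dummy. These prices form the minimum stable price vector [10], which is the characterization used in [5].

**Theorem 3.** The data structure of Theorem 2 can be extended as follows, with the same bounds for its other operations.

(a) If $n^{O(1)}$ bids are present at all times, then under insertions and deletions any one VCG price can be returned in $O(\sqrt n(\log\log n)^2)$ worst-case time.

(b) Under any number of insertions and no deletions, all VCG prices can be listed in $O(n)$ time.

*Proof.* For (a), store all bids present, and find $u_j$ from the subtree counts. Unmark and remove it, and let $z$ be the answer to $\mathit{high}$. Add $u_j$ back as an unmarked bid. By Lemmas 1(b) and 2(b), we have $p_j=w(u_j,j)+D(u_j,z;1)$. Compute this value and mark $u_j$ again.

For (b), let $E_i=\max_{z\in U\setminus S}w(z,i)$. Consider the matchings that remove $u_j$, give some item $i$ to some $z\in U\setminus S$, and move each displaced bid one item toward $j$. They include the ordered matching of every set $S-u_j+z$. By Lemma 1(b), the heaviest has weight $W^*(U-u_j)$. Separating the cases $i\le j$ and $i\ge j$ in (2) gives $p_j=\max(p_j^L,p_j^R)$, where

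$$p_1^L=E_1,\qquad p_j^L=\max\{E_j,\ p_{j-1}^L+b_{u_{j-1}}(q_j-q_{j-1})\},$$

$$p_n^R=E_n,\qquad p_j^R=\max\{E_j,\ p_{j+1}^R-b_{u_{j+1}}(q_{j+1}-q_j)\}.$$

It remains to list the values $E_i$ in linear time. We use the folklore Li Chao tree. This is a balanced tree on the items with at most one bid per node, such that $E_i$ is attained by a bid on the path to item $i$.

To add a bid to an occupied internal node, keep the bid that offers more on the last item of the left child. Two affine functions change order at most once, so the other bid can be better in at most one child. Pass it to that child, if there is one. At a leaf, keep the better bid. Adding the bid left out by an insertion thus costs $O(\log n)$.

To list all $E_i$, traverse the tree from the top and move each node's bid into both children by this procedure. The time is proportional to the sum of the node heights, which is $O(n)$. □

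## 7 A Lower Bound

Consider any data structure that is initialized with $n$ items and a set $S$ of $n$ bids. On the insertion of $u$, it replaces $S$ by a set optimal for $S+u$, breaking ties arbitrarily. Before the next insertion, it reports whether $u$ is *accepted*, that is, belongs to the new set.

**Theorem 4.** Let $n\ge5$ and $k=\lfloor\sqrt{n-1}\rfloor$. For every such deterministic real-RAM data structure and every integer $R\ge1$, there are an initial instance and a sequence of $4kR$ insertions during which it makes at least $k^2R$ reads of real registers. Thus its amortized insertion time is $\Omega(\sqrt n)$, regardless of initialization time and space.

We first show that $4k$ insertions compare a matrix-vector product with a given vector. We then show that making these comparisons can require $k^2$ reads.

### 7.1 Encoding a Matrix-Vector Product

Let $A_{j,i}\in[0,1]$ for $1\le j\le k$ and $0\le i<k$. Define the qualities by

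$$q_1=0,\qquad q_{ik+j+1}-q_{ik+j}=A_{j,i},$$

and give any remaining items quality $q_{k^2+1}$. All qualities lie in $[0,k^2]$, and all slopes will lie in $[0,k]$. The integral in any score difference therefore has absolute value at most $k^3$.

Put $H=3k^3$. For an integer $\lambda$, a bid has *level* $\lambda$ if its intercept lies in $[\lambda H-k^3,\lambda H]$. Unless stated otherwise, its intercept is exactly $\lambda H$. Intercepts on different levels differ by at least $2k^3$. By Lemma 2(a), an insertion therefore always leaves out a bid on the lowest level among the $n+1$ bids.

The initial set has $2k$ bids of level and slope zero. Its other bids are *permanent* and have level $R(k+1)+1$. There are $k-1$ permanent bids at each of the slopes $1,\dots,k-1$, and $n-k^2-1$ at slope $k$. The total number of bids is $n$.

The insertions form $R$ rounds. Each round has its own parameters $x=(x_0,\dots,x_{k-1})\in[0,1]^k$ and $\eta=(\eta_1,\dots,\eta_k)\in[0,k^3]^k$. Round $t$ proceeds as follows, with $L=(t-1)(k+1)$.

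1. For $0\le i<k$, insert a *vector bid* of slope $i+1-x_i$ and level $L+k+1$.
2. Insert $k$ *left bids* of slope zero and levels $L+1,\dots,L+k$.
3. For $j=k,k-1,\dots,1$, insert *probe* $j$, of slope $k$ and intercept $(L+k-j+1)H-\eta_j$. After each probe, insert a *filler* of slope $k$ and level $L+k+1$.

Define

$$\phi_j(x)=\sum_{i=0}^{k-1}\bigl(q_{ik+j}+A_{j,i}x_i\bigr).$$

Each summand lies between two consecutive qualities, so $\phi_j(x)\in[0,k^3]$.

**Lemma 14.** In each round, probe $j$ is accepted if $\eta_j<\phi_j(x)$ and rejected if $\eta_j>\phi_j(x)$.

*Proof.* Inductively, a round begins with the permanent bids and $2k$ bids of level at most $L$. Steps 1 and 2 displace those $2k$ bids.

When probe $j$ arrives, exactly $j$ left bids remain. The lowest level contains just the probe and one left bid. One of these two is left out at once, and the following filler displaces the other. The round thus ends with the permanent bids and $2k$ bids of level $L+k+1$, as the induction requires.

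Consider the $n+1$ bids compared when probe $j$ arrives, and let $i<\beta<i+1$ with $0\le i<k$. The bids with slope below $\beta$ are the $j$ left bids, $i(k-1)$ permanent bids, the first $i$ vector bids, and one more vector bid if $\beta>i+1-x_i$. Hence

$$I(i,i+1;0)=(1-x_i)\,q_{ik+j}+x_i\,q_{ik+j+1}=q_{ik+j}+A_{j,i}x_i.$$

The score of the probe minus that of the competing left bid is therefore $\phi_j(x)-\eta_j$. The claim follows from Lemma 2(a). □

### 7.2 Counting Register Reads

We use the Tarski–Seidenberg theorem (see [3, Chapter 2]). It states that a set defined by a first-order formula over the ordered field $\mathbb R$, with parameters in a subfield $F$, is a finite Boolean combination of polynomial inequalities with coefficients in $F$. Such a set is called *semialgebraic over* $F$.

Two consequences are needed. A semialgebraic set with empty interior has measure zero. If a subset of $\mathbb R$ that is semialgebraic over $F$ has a minimum or maximum, then that number is algebraic over $F$.

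*Proof of Theorem 4.* Let $K$ be the countable field generated by the constants of the program. Choose the $k^2$ entries $A_{j,i}\in[0,1]$ algebraically independent over $K$. We select the parameters one round at a time. Fix the machine state at the beginning of a round. It suffices to find $(x,\eta)$ for which the round makes at least $k^2$ reads.

A *path* is the finite sequence of outcomes of the real comparisons during the round. There are countably many paths. A path $\pi$ determines the instructions executed, all addresses, and all answers to the probes. Let $Z_\pi$ be the set of parameters $(x,\eta)$ whose execution follows $\pi$.

Let $F_\pi$ be the field generated over $K$ by the contents, at the beginning of the round, of the real registers read along $\pi$. Every real input in the round is an affine function of $(x,\eta)$ with integer coefficients. By introducing a quantified variable for each intermediate value, we see that $Z_\pi$ is semialgebraic over $F_\pi$.

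Write $\phi=(\phi_1,\dots,\phi_k)$ and

$$X_\pi=\{x\in[0,1]^k:(x,\phi(x))\in Z_\pi\}.$$

These countably many sets are semialgebraic over $\mathbb R$ and cover the cube. Hence one of them has nonempty interior. Fix such a path $\pi$.

Let $x$ be a rational point of $X_\pi$. For each $j$, the set

$$Y_j=\{\eta_j:(x,\eta)\in Z_\pi\}$$

is semialgebraic over $F_\pi$ and contains $\phi_j(x)$. If $\pi$ accepts probe $j$, then $\phi_j(x)$ is the maximum of $Y_j$ by Lemma 14. If $\pi$ rejects it, then $\phi_j(x)$ is the minimum. In both cases, $\phi_j(x)$ is algebraic over $F_\pi$.

For each $i$, the interior of $X_\pi$ contains two rational points $x$ and $x'$ that differ only in coordinate $i$. Thus every entry

$$A_{j,i}=\frac{\phi_j(x')-\phi_j(x)}{x'_i-x_i}$$

is algebraic over $F_\pi$. It follows that $F_\pi$ has transcendence degree at least $k^2$ over $K$. The field $F_\pi$ has one generator for each real register read, so $\pi$ reads at least $k^2$ distinct real registers.

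Run the round with parameters $(x,\phi(x))$ for any $x\in X_\pi$, and repeat the argument from the resulting state. Each of the $R$ rounds consists of $4k$ insertions and makes at least $k^2$ reads. □
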